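\documentclass[letterpaper,11pt]{article}

\usepackage{amssymb,amsmath,times}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newenvironment{proof}[1][Proof]{\noindent\textbf{#1:} }{$\blacksquare$\vskip\belowdisplayskip}

\newcommand{\real}{\mathbb{R}}
\newcommand{\expec}{\mathbb{E}}

\begin{document}

\title{Reconstruction on Trees:\\
Exponential Moment Bounds without Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $(\xi_v)$ be a Markov chain on the $b$-ary tree whose transition matrix has a real second eigenvalue $\lambda$, with right eigenvector $\nu$. Peres and Roch showed that, if $b\lambda^2>1$, the linear estimator of the root state from the $n$-th level $L_n$,
\begin{equation*}
S_n=(b\lambda)^{-n}\sum_{x\in L_n}\nu_{\xi_x},
\end{equation*}
is sub-Gaussian uniformly in $n$. We give a short, self-contained proof with an explicit constant. The error of $S_n$ is a sum of bounded terms, one for each edge, and every product of distinct terms has mean zero. A classical computation of Azuma then bounds the exponential moment in one line. This replaces both the recursion and the analytic lemmas of the earlier proofs.
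\end{abstract}

\section{Introduction}

We begin by recalling the theorem of Peres and Roch~\cite{PR11}. We then compare the known arguments with the one given here.

\paragraph{Basic setup.}
Let $T=(V,E)$ be the infinite tree with root $\rho$ in which each vertex has $b\geq2$ children. Write $|v|$ for the level of $v$, $v^-$ for its parent, and $L_n$ for the set of $b^n$ vertices on level $n$. Fix an irreducible stochastic matrix $M$ on $[k]=\{1,\ldots,k\}$, and call its stationary distribution $\pi$. We suppose that $M$ has a real eigenvalue $\lambda$ of second-largest modulus, and we choose $\nu\in\real^k$ with
\begin{equation*}
M\nu=\lambda\nu,\qquad \sum_{i=1}^k\pi_i\nu_i^2=1.
\end{equation*}
The states $(\xi_v)_{v\in V}$ are generated level by level. The root state has law $\pi$. Given all earlier levels, the states $\xi_v$, $v\in L_n$, are independent, and the law of $\xi_v$ is row $\xi_{v^-}$ of $M$. We put $\sigma_v=\nu_{\xi_v}$ and $\expec_i=\expec[\,\cdot\,|\,\xi_\rho=i]$.

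\paragraph{Reconstruction.}
The reconstruction problem asks how much a distant level reveals about the root; see~\cite{EKPS00}. Mossel and Peres~\cite{MP03} estimated $\sigma_\rho$ by
\begin{equation*}
S_n=\frac{1}{(b\lambda)^n}\sum_{x\in L_n}\sigma_x.
\end{equation*}
This estimator satisfies $\expec_i[S_n]=\nu_i$, and its variance stays bounded in the Kesten--Stigum phase $b\lambda^2>1$.

\paragraph{Main results.}
The following are Theorem~1 and Corollary~1 of~\cite{PR11}, with the constants made explicit.

\begin{theorem}[Exponential Moment Bound]\label{thm:main}
Suppose that $b\lambda^2>1$, and let
\begin{equation}\label{eq:c}
c\geq\frac{2\|\nu\|_\infty^2}{b\lambda^2-1}.
\end{equation}
Then, for every $n\geq0$, $i\in[k]$ and $\zeta\in\real$,
\begin{equation*}
\expec_i[e^{\zeta S_n}]\leq e^{\nu_i\zeta+c\zeta^2}.
\end{equation*}
\end{theorem}

\begin{corollary}\label{cor}
Under the same hypotheses, for every $n\geq0$, $i\in[k]$ and $\zeta\leq1/(8c)$,
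\begin{equation*}
\expec_i[e^{\zeta S_n^2}]\leq\sqrt2\,e^{\|\nu\|_\infty^2/(4c)}.
\end{equation*}
\end{corollary}

All constants can be chosen to depend on $M$ alone, because $\|\nu\|_\infty^2\leq1/\min_i\pi_i$ and $b\geq\lfloor\lambda^{-2}\rfloor+1$.

\paragraph{Related results.}
Peres and Roch work with a nonlinear recursion for the moment-generating function. They treat small $\zeta$ by an induction with a Taylor expansion. They treat large $\zeta$ by a second induction, split into two cases, and then match the constants. Roch~\cite[Proposition~2]{Roc11} later proved a version for weighted estimators with a single induction. Its input is a lemma for one edge, valid for all $\zeta$, which he obtains by comparing second derivatives on two ranges.

Bitseki Penda, Escobar-Bach and Guillin~\cite[Proposition~3.4]{BEG15} and Shriver~\cite{Shr19} prove concentration for tree-indexed chains by integrating out one level at a time. Their bounds involve contraction coefficients in place of $\lambda$. However, the argument of~\cite{BEG15} adapts to the present setting if one takes $\nu$ as the test function and Hoeffding's lemma~\cite{Hoe63} as the one-step bound. That lemma could also replace Roch's, and it gives a better numerical factor than (\ref{eq:c}).

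All these arguments need a sub-Gaussian estimate for one step of the chain, which they then propagate through the tree. We do neither. We bound the exponential pointwise by a product whose expectation can be computed exactly. The only analytic facts used are the convexity of the exponential and $\cosh t\leq e^{t^2/2}$.

The tools are classical. The martingale property of $S_n$ is familiar from multi-type branching processes~\cite{KS66}. Bounded variables satisfying (\ref{eq:mult}) below form a \emph{multiplicative system} in the sense of Alexits (see~\cite{Kar20}), and the computation (\ref{eq:main}) is Azuma's argument for such systems~\cite{Azu67}, reproduced in full. Our contribution is only to observe that it proves Theorem~\ref{thm:main} directly when applied to individual edges. Applied to whole levels it fails, since $S_m-S_{m-1}$ can be of order $|\lambda|^{-m}$. But this increment consists of $b^m$ edge terms of order $|b\lambda|^{-m}$, and their squares add up to only $O((b\lambda^2)^{-m})$.

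\paragraph{Motivation.}
In phylogenetics, $S_n$ estimates an ancestral character, and exponential moments control the errors in the distances computed from such estimates. Roch~\cite{Roc11} used this to reconstruct phylogenies with discretized branch lengths from sequences of logarithmic length in the Kesten--Stigum phase. That application requires the weighted version of the bound, which our proof also gives.

\paragraph{Organization.}
Section~\ref{section:proofs} proves the theorem and the corollary. It ends with remarks on weighted estimators and on the constant.

\section{Proof}\label{section:proofs}

Let $W=L_1\cup\cdots\cup L_n$ and $\kappa=2\|\nu\|_\infty$. For $v\in W$, measure the noise on the edge above $v$ by
\begin{equation*}
Y_v=\frac{\sigma_v-\lambda\sigma_{v^-}}{\kappa}.
\end{equation*}
Since $|\lambda|\leq1$, we have $|Y_v|\leq1$. We need two identities.

\begin{lemma}\label{lem}
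We have
\begin{equation}\label{eq:sum}
S_n-\sigma_\rho=\kappa\sum_{v\in W}(b\lambda)^{-|v|}\,Y_v,
\end{equation}
and, for every $i\in[k]$ and every nonempty $A\subseteq W$,
\begin{equation}\label{eq:mult}
\expec_i\prod_{v\in A}Y_v=0.
\end{equation}
\end{lemma}

\begin{proof}
Each vertex has $b$ children, so $\kappa\sum_{v\in L_m}Y_v=(b\lambda)^m(S_m-S_{m-1})$. Hence the right side of (\ref{eq:sum}) telescopes to $S_n-S_0=S_n-\sigma_\rho$.

For (\ref{eq:mult}), take a deepest vertex $w$ of $A$ and condition on all states on levels $0,\ldots,|w|$ except $\xi_w$. This fixes every factor other than $Y_w$. The conditional mean of $\sigma_w$ is $(M\nu)_{\xi_{w^-}}=\lambda\sigma_{w^-}$, so that of $Y_w$ is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $t_v=\kappa\zeta(b\lambda)^{-|v|}$. On $[-1,1]$ the convex function $y\mapsto e^{ty}$ lies below its chord, that is, $0<e^{ty}\leq\cosh t+y\sinh t$. By (\ref{eq:sum}),
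\begin{equation}\label{eq:main}
\expec_i[e^{\zeta(S_n-\nu_i)}]
\leq\expec_i\prod_{v\in W}(\cosh t_v+Y_v\sinh t_v)
=\prod_{v\in W}\cosh t_v,
\end{equation}
because, by (\ref{eq:mult}), only the constant term of the expanded product has nonzero mean. The theorem follows from $\cosh t\leq e^{t^2/2}$ (compare the power series) and
\begin{equation*}
\frac12\sum_{v\in W}t_v^2
=\frac{\kappa^2\zeta^2}{2}\sum_{m=1}^n(b\lambda^2)^{-m}
\leq\frac{\kappa^2\zeta^2}{2(b\lambda^2-1)}
\leq c\zeta^2.
\end{equation*}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
This deduction is the one in~\cite{PR11}. By monotonicity we may take $\zeta=1/(8c)$. Let $X$ be a standard Gaussian independent of the chain. Averaging first over $X$, or first over the chain and using Theorem~\ref{thm:main}, gives
\begin{equation*}
\expec_i[e^{\zeta S_n^2}]
=\expec_i[e^{XS_n/(2\sqrt c)}]
\leq\expec[e^{\nu_iX/(2\sqrt c)+X^2/4}]
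=\sqrt2\,e^{\nu_i^2/(4c)}.
\end{equation*}
\end{proof}

\paragraph{Weighted estimators.}
Take any finite rooted tree. Let the edge above $v$ carry its own stochastic matrix $M^v$, with $M^v\nu=\theta_v\nu$ and $\theta_v\neq0$. Let $\Theta_v$ be the product of these eigenvalues along the path from $\rho$ to $v$. Give the leaves weights summing to $1$, and let $\Psi(v)$ be the total weight of the leaves at or below $v$. Put $Y_v=(\sigma_v-\theta_v\sigma_{v^-})/\kappa$. Telescoping along the path to each leaf gives
\begin{equation*}
S:=\sum_{x\text{ leaf}}\frac{\Psi(x)}{\Theta_x}\,\sigma_x
=\sigma_\rho+\kappa\sum_{v\neq\rho}\frac{\Psi(v)}{\Theta_v}\,Y_v.
\end{equation*}
Both $|Y_v|\leq1$ and (\ref{eq:mult}) hold as before. So (\ref{eq:main}), with $t_v=\kappa\zeta\Psi(v)/\Theta_v$, yields
\begin{equation*}
\ln\expec_i[e^{\zeta S}]\leq\nu_i\zeta+\frac{\kappa^2\zeta^2}{2}\sum_{v\neq\rho}\frac{\Psi(v)^2}{\Theta_v^2}.
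\end{equation*}
This contains~\cite[Proposition~2]{Roc11}. There $0<\theta_v\leq e^{-f}$ for a fixed $f>0$, and the bound is stated in terms of $K_\Psi=\sum_{v\neq\rho}(1-\theta_v^2)\Psi(v)^2/\Theta_v^2$. Our sum is at most $K_\Psi/(1-e^{-2f})$.

\paragraph{The constant.}
The factor $(b\lambda^2-1)^{-1}$ in (\ref{eq:c}) cannot be avoided. When $\xi_\rho$ has law $\pi$, the variables $\kappa Y_v$ have variance $1-\lambda^2$, so Lemma~\ref{lem} gives
\begin{equation*}
\expec[(S_n-\sigma_\rho)^2]=(1-\lambda^2)\sum_{m=1}^n(b\lambda^2)^{-m}.
\end{equation*}
If the conclusion of Theorem~\ref{thm:main} holds with some $c$, expanding it at $\zeta=0$ shows that this quantity is at most $2c$ for all $n$. Hence $c\geq(1-\lambda^2)/(2(b\lambda^2-1))$.

\end{document}
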